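# The limits of double robustness in factor models, with and without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust nearest neighbors (DR-NN) estimates one entry of a factor model with a squared error bounded by a product of two squared biases plus a sum of two variances. That guarantee assumes entries missing completely at random. We determine, up to logarithmic factors, the best possible guarantee in terms of the target's row and column neighbors when the observation probabilities may be confounded and sequentially adaptive. There are three regimes.

1. If the probabilities are logged, or do not react to past outcomes, the DR-NN rate is suboptimal: the variances can be made to multiply too.
2. If they are unknown and may react to past outcomes, the DR-NN rate is minimax optimal for the latest period.
3. Under the same policies, unit neighbors are useless for the first period, and the minimax squared error is the square root of the time-NN rate.

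For neighborhoods of dimension $d\ge4$ in an $N\times N$ panel, the three rates are $N^{-4/(d+2)}$, $N^{-4/(d+4)}$ and $N^{-1/(d+2)}$. Our estimators run in polynomial time, choose their own neighborhoods, and come with finite-sample confidence intervals.

## 1 Introduction

Latent factor models allow an analyst to estimate a mean outcome for one unit at one time, even when that outcome was never recorded. For $N+1$ units and $T+1$ times, we observe binary indicators $A_{js}$ and
$$Y_{js}=\theta_{js}+\varepsilon_{js}\qquad\text{whenever }A_{js}=1 .$$
In a mobile health study, $A_{js}$ records whether user $j$ was treated at time $s$, and $\theta_{js}=f(u_j,v_s)$ is the mean outcome under treatment. The function $f$ and the factors $u_j,v_s$ are unknown. The goal is to estimate a given entry $\theta_{it}$.

Unit nearest neighbors (unit-NN) averages $Y_{jt}$ over units that resemble $i$, and time-NN averages $Y_{is}$ over times that resemble $t$ [2]. Dwivedi et al. [1] combined the two by averaging $Y_{is}+Y_{jt}-Y_{js}$. Suppose that $m$ units lie within distance $a_m$ of $i$, and $m$ times lie within distance $b_m$ of $t$. For bilinear $f$, their DR-NN estimate has squared error of order
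$$\min_m\{a_m^2b_m^2+1/m\},\tag{1}$$
up to logarithms. This is small if either kind of neighbor is plentiful, which is the double robustness property.

Their analysis assumes that entries are missing completely at random (MCAR). They leave open whether DR-NN is optimal, and whether it has an analog for endogenous or sequential assignment. We show that the answer to the first question depends on the assignment mechanism.

**Our contributions.** We call dependence of the assignment on past outcomes *feedback*. We prove upper and lower bounds that match up to logarithms for all sequences $(a_m),(b_n)$ above the resolution at which [1] estimates distances.

| Setting | Minimax squared error | Dimension $d\geq4$, $N=T$ |
|---|---|---|
| 1. No feedback, or logged probabilities | $R_1=\max_{m,n}\min\{a_m^2b_n^2,\frac1{mn}\}$ | $N^{-4/(d+2)}$ |
| 2. Unknown feedback, last period | $R_2=\max_m\min\{a_m^2b_m^2,\frac1m\}$ | $N^{-4/(d+4)}$ |
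| 3. Unknown feedback, first period | $R_3=\max_n\min\{b_n,\frac1{\sqrt n}\}$ | $N^{-1/(d+2)}$ |

The rate $R_2$ is within a factor of three of (1). So the DR-NN rate can be improved polynomially in the model for which it was derived, and it is optimal under unknown feedback. The rate $R_3$ does not involve $(a_m)$. Under unknown feedback, double robustness therefore holds at the end of a study and is impossible at its start.

**Organization.** Sec. 2 gives the model and the estimators, and Sec. 3 states the results. Sec. 4 discusses related work, and Sec. 5 lists what remains open. The proofs are in the appendices.

## 2 Problem set-up and algorithm

### 2.1 Data generating mechanism

The matrix $\Theta=(\theta_{js})$ is deterministic; equivalently, we condition on the factors. Define the distances to the target by
$$\rho_j^2=\frac1{T+1}\sum_s(\theta_{js}-\theta_{is})^2,\qquad \tau_s^2=\frac1{N+1}\sum_j(\theta_{js}-\theta_{jt})^2 ,$$
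and let $\gamma_{js}=\theta_{js}-\theta_{is}-\theta_{jt}+\theta_{it}$.

**Assumption 1 (Product bound).** For all $j,s$, we have $|\theta_{js}|\le\frac12$ and $|\gamma_{js}|\le L\rho_j\tau_s$.

After rescaling, this covers the bilinear model of [1]. It also covers their non-linear model [1, Assum. 4] on convex domains with exponents $\alpha_1=\alpha_2=2$. In that model $\|\nabla^2f\|_{\rm op}\le L_H$, and mean squared distances between rows, or between columns, are at least a constant times the squared distances between their factors. Integrating $\nabla^2_{uv}f$ along two segments gives $|\gamma_{js}|\le L_H|u_j-u_i|\,|v_s-v_t|$, and Assumption 1 follows.

**Assumption 2 (Sequential assignment).** There is a filtration $(\mathcal F_s)$ such that $(A_{js},\varepsilon_{js})_j$ is $\mathcal F_s$-measurable. Given $\mathcal F_{s-1}$, the $A_{js}$ are independent Bernoulli variables with $\mathcal F_{s-1}$-measurable means $p_{js}\ge p>0$.

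We call $(p_{js})$ the *policy*. It may depend arbitrarily on $\Theta$ and on the past of all units.

**Assumption 3 (Noise).** The $\varepsilon_{js}$ are i.i.d., centered and $K$-sub-Gaussian, with variance $\sigma^2>0$. The vector $(\varepsilon_{js})_j$ is independent of $(\mathcal F_{s-1},(A_{js})_j)$.

We study three settings.

- **Setting 1.** Either the $p_{js}$ are unknown but non-random, or their realized values are given to the analyst. The time $t$ is arbitrary.
- **Setting 2.** The policy is unknown and unrestricted, and $t=T+1$.
- **Setting 3.** The policy is unknown and unrestricted, and $t=1$.

Throughout, $N,T\ge8$, $\delta\in(0,\frac12]$ and $\ell=\log(NT/\delta)$. The parameters $(L,p,\sigma,K)$ are known. Constants $c,C$ depend only on them and may change between occurrences.

### 2.2 Algorithm

#### 2.2.1 An intuitive construction

By Assumption 1, $\Theta$ is within $Lh$ of an additive matrix on the set $\{(j,s):\rho_j\tau_s\le h\}$. DR-NN uses one rectangle in this set, together with row $i$ and column $t$. The row and the column dominate its variance.

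We can instead follow a staircase of rectangles along the boundary of the set, adding and subtracting their averages. The row and column effects telescope, and every variance term involves a product of two neighbor counts.

Feedback obstructs this construction. It also defeats sample splitting, because noise in one block can influence the assignments in every later block. For Settings 2 and 3, we therefore build a small family of candidate sets of time neighbors in chronological order. Membership of time $s$ is decided before $\varepsilon_{is}$ is revealed. Later data are used only to choose among the candidates.

#### 2.2.2 Formal description

Each algorithm forms a list of pairs $(\hat\theta,W)$ and returns the pair with the smallest $W$. The list always contains $(0,\frac12)$, and contains nothing else if $\ell>\min(N,T)$. The constants below are taken sufficiently large.

**Distances.** Label each unit $j\ne i$ and each time $s\ne t$ as *pilot* or *main* by an independent fair coin. Set
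$$S_j=\frac1T\sum_{s\text{ pilot}}A_{is}A_{js}\{(Y_{js}-Y_{is})^2-2\sigma^2\},\qquad \hat a_j^2=\min\Big\{1,\frac2{p^2}\big(S_j+C\sqrt{\ell/T}\big)_+\Big\}.$$
Define $\hat b_s$ by exchanging the roles of units and times.

**Algorithm 1 (Staircase NN).** If the probabilities are logged, first retain each observed entry with probability $p/p_{js}$.

Let $I(r)$ consist of the main units with $A_{jt}=1$ and $\hat a_j\le r$. Replace it by $\{i\}$ if it has fewer than $C\ell$ elements. Define $J(r)$ symmetrically, with fallback $\{t\}$.

If exactly one of $I,J$ is a singleton, then $I\times J$ is fully observed, and $M(I,J)$ denotes its average. If neither is, impute each entry by DR-NN and then average:
$$M(I,J)=\frac1{|I||J|}\sum_{(j,s)\in I\times J}\frac{\sum_{(j',s')\in I\times J}A_{js'}A_{j's}A_{j's'}(Y_{js'}+Y_{j's}-Y_{j's'})}{\sum_{(j',s')\in I\times J}A_{js'}A_{j's}A_{j's'}}.\tag{2}$$
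For $q=0,\dots,\lceil\log_2NT\rceil$, put $I_k=I(2^{k-q})$ and $J_k=J(2^{-k})$ for $0\le k\le q$. The candidate is
$$\hat\theta=\sum_{k=0}^qM(I_k,J_k)-\sum_{k=1}^qM(I_k,J_{k-1}),\qquad W=C(q+1)\Big(2^{-q}+\max_k\sqrt{\frac{\ell}{|I_k||J_k|}}\Big).$$
Discard it if a denominator vanishes or a rectangle equals $\{(i,t)\}$.

**Denoised columns.** Write $\|x\|^2=N^{-1}\sum_{j\ne i}x_j^2$, and let $\theta_s$ be column $s$ of $\Theta$. Put $\eta=C\ell^{3/2}N^{-1/2}$. For each $s\ge2$, form the matrix
$$\hat Q_{s's''}=\frac1N\sum_{j\ne i}A_{js}A_{js'}A_{js''}\{(Y_{js}-Y_{js'})(Y_{js}-Y_{js''})-\sigma^2\},\qquad s',s''<s.$$
Let $\tilde Q$ be a positive semidefinite matrix nearest to $\hat Q$ in the entrywise maximum norm. Let $\lambda$ minimize $\lambda^\top\tilde Q\lambda+|\lambda|_2^2$ over the probability simplex, with minimum value $V_s$. For $j\neq i$, set
$$g_{js}=\frac{\sum_{s'}\lambda_{s'}A_{js'}Y_{js'}}{\sum_{s'}\lambda_{s'}A_{js'}}\ \text{ clipped to }[-\tfrac12,\tfrac12],\qquad w_s^2=\min\{1,C(V_s+\eta)\},$$
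with $0/0=0$, $g_1=0$ and $w_1=1$.

For each anchor time $s_0$ and each power of two $r\in[1/N,2]$, define
$$J(s_0,r)=\{s\ge s_0:\ s\ne t,\ A_{is}=1,\ \|g_s-g_{s_0}\|+w_s\le r\}.$$

**Algorithm 2 (Sequential DR-NN).** For each $k\ge1$, let $I$ consist of the $k$ units with smallest $\hat a_j$ among those $j\ne i$ with $A_{jt}=1$. For each non-empty $J=J(s_0,r)$, let $(\hat x,\hat y)$ minimize
$$\sum_{I\times J}A_{js}(Y_{js}-x_j-y_s)^2\qquad\text{over }|x_j|,|y_s|\le1 .\tag{3}$$
The candidate is
$$\hat\theta=\frac1{|I||J|}\sum_{I\times J}(Y_{jt}+Y_{is}-\hat x_j-\hat y_s),\qquad W=C\Big(\hat a\hat b+\sqrt{\ell/|I|}+\sqrt{\ell/|J|}\Big),$$
where $\hat a=\max_{j\in I}\hat a_j$ and $\hat b=r+\|g_{s_0}-g_t\|+w_t+N^{-1/2}$.

**Algorithm 3 (Retrospective time-NN).** Let $\Phi(x)=N^{-1}\sum_{j\ne i}A_{jt}\{(Y_{jt}-x_j)^2-\sigma^2\}$. For each non-empty $J=J(s_0,r)$, the candidate is
$$\hat\theta=\frac1{|J|}\sum_{s\in J}Y_{is},\qquad W^2=C\big(r^2+\Phi(g_{s_0})_++w_{s_0}+\ell/|J|\big).$$

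All three algorithms examine polynomially many candidates, and all their optimization problems are convex.

## 3 Main results

### 3.1 Set-up for analysis

A *profile* is a pair of non-decreasing sequences $(a_m)_{m\ge1}$ and $(b_n)_{n\ge1}$ in $[0,1]$, with $a_m=1$ for $m>N/4$ and $b_n=1$ for $n>T/4$.

Let $\mathcal M(a,b)$ be the set of matrices that satisfy Assumption 1 and the following two conditions:

- for each $m\le N$, at least $m$ units $j\ne i$ have $\rho_j\le a_m$;
- for each $n\le T$, at least $n$ times $s\ne t$ have $\tau_s\le b_n$.

The rates $R_1,R_2,R_3$ are those in the table of Sec. 1, with maxima over the positive integers.

We call a profile *resolved* if $a_1\ge T^{-1/4}$ and $b_1\ge N^{-1/4}$. The same floors appear in the bias bounds of [1]. They do not exclude closer neighbors; the guarantee simply takes no credit for the extra closeness.

The following profiles, with $N=T$, correspond to the two examples of [1].

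**Example 1 (Discrete factors).** $a_m=b_m=\mathbf 1\{m>N/M\}$, where $4\le M\le N$.

**Example 2 (Continuous factors).** $a_m=b_m=\min\{1,(4m/N)^{1/d}\}$, where $d>0$ is fixed.

### 3.2 Non-asymptotic guarantees

**Theorem 3.1 (Upper bounds).** *Let Assumptions 2 and 3 hold, and let $\Theta\in\mathcal M(a,b)$ for a resolved profile. In Setting $k$, with probability at least $1-\delta$, Algorithm $k$ satisfies $|\hat\theta-\theta_{it}|\le W$ and*
$$W^2\le\begin{cases}C\ell^4R_1,&k=1,\\ C\ell^2R_2,&k=2,\\ C\ell R_3,&k=3.\end{cases}$$
*The guarantee for Algorithm 3 holds at every time $t$.*

See App. A for the proof. The algorithms do not use the profile, so $\hat\theta\pm W$ is a confidence interval whose length adapts to it. Taking $\delta=1/(NT)$ and clipping $\hat\theta$ gives the same bounds for the mean squared error. Algorithm 2 also applies at an intermediate time if the panel is truncated there, with the assumptions and profile referring to the truncated panel.

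### 3.3 Matching lower bounds

**Theorem 3.2 (Lower bounds).** *Let the noise be Gaussian, let $p<1$ and $L\ge400$, and let $N,T$ exceed a universal constant. Fix any profile; in Setting 3, assume $a_1\ge1/(NT)$. For every estimator in Setting $k$, there are $\Theta\in\mathcal M(a,b)$ and an admissible policy such that, with probability at least $1/4$,*
$$(\hat\theta-\theta_{it})^2\ge\begin{cases}cR_1,&k=1,\\ cR_2/\log^2(NT),&k=2,\\ cR_3/\log^{10}(NT),&k=3.\end{cases}$$
*For $k=1$ the policy is MCAR. For $k=2,3$, the probability $p_{js}$ depends on past data only through unit $j$'s own history. For $k=2$, the policy is MCAR before time $t$.*

See App. B for the proof. Thus confounding alone costs at most logarithms relative to MCAR, and so does feedback with logged probabilities. A single round of unknown feedback can already cost a polynomial factor.

For the first period, take $b\equiv1$. Then no polynomial rate is attainable, even if a quarter of all units lie within distance $1/(NT)$ of unit $i$.

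**Corollary 1 (Rates for Examples 1 and 2).** *Up to logarithmic factors, the minimax squared error over $\mathcal M(a,b)$ is as follows.*

*(a) In Example 1, it is $M/N$ in Setting 2.*

*(b) In Example 2, it is $N^{-4/(d+2)}$ in Setting 1 for $d\ge4$, $N^{-4/(d+4)}$ in Setting 2 for every $d$, and $N^{-1/(d+2)}$ in Setting 3 for $d\ge2$.*

*(c) In Example 2 with $d<4$, it is at most $N^{-(d+4)/(2d+4)}$ in Setting 1, which is still polynomially smaller than in Setting 2.*

The rates $M/N$ and $N^{-4/(d+4)}$ are the two that [1] proves for DR-NN under MCAR.

The class $\mathcal M(a,b)$ constrains $\Theta$ only relative to the target. The next result shows that the cost of feedback persists in smooth, finite-dimensional models in which all factors are identified.

**Proposition 1 (Smooth factor models).** *Consider Example 2 in Setting 2, with Gaussian noise and $p<1$. Fix $\epsilon>0$. For large $N$, the minimax squared error is at least $N^{-4/(d+4)-\epsilon}$ over matrices with this profile that satisfy [1, Assum. 4] with $\alpha_1=\alpha_2=2$. The latent dimension and the constants of that assumption depend only on $(d,\epsilon)$.*

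Both results are proved in App. C.

## 4 Discussion

**Entrywise estimation.** Two-sided NN attains an oracle mean squared error for Hölder functions of smoothness at most one, and allows confounding without feedback [4]. Local PCA attains a one-sided non-parametric rate [5]. Entry-specific guarantees for general observation patterns are available for additive and low-rank models [6, 7]. These works do not treat feedback or characterize the risk through arbitrary neighbor profiles.

Our lower bounds are in the spirit of structure-agnostic limits for doubly robust estimation [14]. Further structure, such as well-conditioned bounded rank, can permit faster rates.

**Sequential experiments.** The closest guarantee under adaptive assignment is that of [3] for unit-NN. With discrete units its squared error is $\tilde O(T^{-1/2}+M/N)$. When time neighbors are also available, Theorem 3.1 removes the $T^{-1/2}$ term in Settings 1 and 2, and it allows confounding.

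The analysis in [3] covers every period and decaying exploration. It assumes i.i.d. exogenous factors and a policy that sees only the observed history, so it does not conflict with our result for Setting 3.

**Causal panel data.** Selection on past shocks is a classical source of bias for difference-in-differences [9, 10]. Average effects have been studied under such selection [11, 12] and under latent confounding [8]. Our results concern a single entry and apply to every estimator. That known propensities can change what is estimable goes back to Robins and Ritov [13].

**Borrowed tools.** The staircase is a nearest neighbor version of the sparse grid combination technique [15]. The denoised columns use synthetic control weights [16] and the semidefinite projection of [17]. The lower bounds use the method of two fuzzy hypotheses [18].

## 5 Conclusion

We characterized the error that row and column neighbors can guarantee for one entry of a factor model. It depends on whether feedback is unknown and, if so, on when the entry occurs. Recording the assignment probabilities restores the fastest rate at every period.

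Several questions remain open. We treated $p$ as a constant and $\sigma$ as known, and did not optimize logarithms or constants. The bounds need not match for unresolved profiles or for periods strictly between the first and the last. We have also not proved an analog of Proposition 1 for Setting 3.

## Appendix A. Proof of Theorem 3.1: Upper bounds

### A.1 Preliminaries

For a resolved profile, $R_1\ge R_2\ge1/\min(N,T)$ and $R_3\ge\max(N^{-1/4},T^{-1/2})$. The trivial candidate therefore suffices when $\ell>\min(N,T)$. Assume from now on that $\ell\le\min(N,T)$.

Write
$$\theta_{js}=\theta_{it}+\alpha_j+\beta_s+\gamma_{js},\qquad \alpha_j=\theta_{jt}-\theta_{it},\quad \beta_s=\theta_{is}-\theta_{it}.$$
Take the root mean square over $s$ in $\alpha_j=\theta_{js}-\theta_{is}-\gamma_{js}$, and argue symmetrically for $\beta_s$. This gives
$$|\alpha_j|\le(1+L)\rho_j,\qquad|\beta_s|\le(1+L)\tau_s.\tag{4}$$

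Reveal the entries chronologically, with unit $i$ last within each time and $A_{js}$ before $\varepsilon_{js}$. We use three standard facts.

**(F1)** For bounded predictable $h$ and real $\lambda$, the process $\exp(\lambda\sum h\varepsilon-\lambda^2K^2\sum h^2/2)$ is a supermartingale. In particular, a predictably selected set $J$ of entries satisfies $|\sum_J\varepsilon|\le C\sqrt{\ell|J|}$ except with probability $e^{-10\ell}$. To see this, take a union bound over the values of $|J|$.

**(F2)** For deterministic $h_{js}\in[0,1]$, we have $\sum Ah\ge\frac p2\sum h-z$ except with probability $e^{-z}$. This follows from $\mathbb E[e^{-Ah}\mid\text{past}]\le e^{-ph/2}$.

**(F3)** Consider $n\ge\ell$ martingale differences with conditional sub-exponential norms at most $B$. Their average is at most $CB\sqrt{\ell/n}$ in absolute value, except with probability $e^{-10\ell}$. This is Bernstein's inequality for martingales [19, Ch. 2].

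We work on the intersection of the events obtained below and the event $\max|\varepsilon_{js}|\le C\sqrt\ell$. By a union bound, this intersection has probability at least $1-\delta$ when the constants are large. Ties among true distances are broken deterministically.

Reveal the coin of time $s$ together with column $s$. The $s$th summand of $S_j$ then has conditional mean $\frac12p_{is}p_{js}(\theta_{js}-\theta_{is})^2$. By (F3),
$$\tfrac{p^2}2\rho_j^2-C\sqrt{\ell/T}\le S_j\le\rho_j^2+C\sqrt{\ell/T}.$$
Put $\kappa=C\ell^{1/4}>1$. Since the profile is resolved,
$$\rho_j\le\hat a_j\ \text{ for all }j\neq i,\qquad \hat a_j\le\kappa a_m\ \text{ for the }m\text{ nearest units}.\tag{5}$$
Without feedback, the symmetric statement holds for $\hat b_s$.

### A.2 Setting 1

After thinning a logged policy, the indicators are i.i.d. Bernoulli$(p)$ and independent of the noise. It is therefore enough to treat non-random $p_{js}$, for which all entries are independent.

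**Coverage.** Condition on the coins, on all entries in pilot rows or pilot columns, and on the indicators in row $i$ and column $t$. This fixes every $I(r)$ and $J(r)$. It does not change the law of the remaining indicators or of the noise used by $M$.

Consider a rectangle $I\times J$ with neither side a singleton. By Chernoff's bound, each column has at least $p|I|/2$ observed entries, and each pair of rows has at least $p^2|J|/2$ commonly observed columns. So every denominator in (2) is at least $p^3|I||J|/4$.

It follows that $M(I,J)$ is linear in the outcomes, with coefficients at most $12/(p^3|I||J|)$ in absolute value. The coefficients are independent of the noise they multiply. Hence the noise in $M(I,J)$ is at most $C\sqrt{\ell/(|I||J|)}$.

Moreover, $M$ returns the exact rectangle mean of any additive matrix, and it maps $\gamma$ to at most $3\max_{I\times J}|\gamma_{js}|$ in absolute value. These three properties also hold when one side is a singleton.

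Let bars denote averages. The additive part of the staircase telescopes to
$$\theta_{it}+\bar\alpha_{I_0}+\bar\beta_{J_q}.$$
By (4) and (5), the last two terms are $O(2^{-q})$. On every rectangle used, $|\gamma_{js}|\le2L\,2^{-q}$. Since $|J_{k-1}|\ge|J_k|$, every candidate satisfies $|\hat\theta-\theta_{it}|\le W$.

**Length.** We may assume $R_1\le c\ell^{-4}$, since otherwise the trivial candidate suffices. Choose $q$ with
$$\kappa^2\sqrt{R_1}\le2^{-q}<2\kappa^2\sqrt{R_1}.$$
Fix $k$. Let $m$ and $n$ be the least indices with $\kappa a_m>2^{k-q}$ and $\kappa b_n>2^{-k}$. Then $a_m^2b_n^2>R_1$, so the definition of $R_1$ forces $mn\ge1/R_1$.

By (5), the $m-1$ nearest units have $\hat a_j\le2^{k-q}$. If $m\ge C\ell$, Chernoff's bound shows that at least $p(m-1)/4$ of them are main and observed at $t$. In that case $|I_k|\ge cm$. Otherwise $|I_k|\ge1\ge m/(C\ell)$.

The same holds for $J_k$, and at least one of $m,n$ exceeds $C\ell$. Thus the candidate is not discarded and $|I_k||J_k|\ge c/(\ell R_1)$. Its half-width is at most $C\ell^2\sqrt{R_1}$. ∎

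### A.3 Time neighbors under feedback

Put $\zeta_m=b_{2m}+\sqrt{\ell/m}+\ell^{3/4}N^{-1/4}$.

**Lemma A.1 (Chronological neighbors).** *Under any policy, the following statements hold simultaneously with probability at least $1-\delta/4$.*

*(a) $\|g_s-\theta_s\|\le w_s$ for every $s$.*

*(b) Every $J=J(s_0,r)$ satisfies $\|\theta_s-g_{s_0}\|\le r$ for all $s\in J$, and $|\sum_{s\in J}\varepsilon_{is}|\le C\sqrt{\ell|J|}$.*

*(c) If $C\ell\le m\le T/2$, there is a pair $(s_0,r)$ with*
$$\tau_{s_0}\le b_{2m},\qquad r+w_{s_0}\le C\zeta_m,\qquad |J(s_0,r)|\ge pm/4.$$
*If $t=T+1$, then also $w_t\le C\zeta_m$.*

*Proof of (a).* Given $\mathcal F_{s-1}$, the summands of $\hat Q_{s's''}$ are independent. When the past noise is bounded by $C\sqrt\ell$, their sub-exponential norms are at most $C\ell$. By (F3), $\hat Q$ is entrywise within $\eta$ of its conditional mean $Q$, which satisfies
$$\lambda^\top Q\lambda=\frac1N\sum_{j\ne i}p_{js}\Big(\sum_{s'}\lambda_{s'}A_{js'}(\theta_{js}-Y_{js'})\Big)^2.\tag{6}$$
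Since $Q$ is positive semidefinite, $\tilde Q$ is entrywise within $2\eta$ of $Q$. The two quadratic forms therefore differ by at most $2\eta$ on the simplex.

For the fitted $\lambda$, let $Z_j=\sum_{s'}\lambda_{s'}A_{js'}$. By (6), the rows with $Z_j\ge p/2$ contribute at most $4p^{-3}(V_s+2\eta)$ to $\|g_s-\theta_s\|^2$.

Each remaining row contributes at most $1/N$. The fraction of such rows is at most
$$\frac4{p^2N}\sum_{j\neq i}\Big(\sum_{s'}\lambda_{s'}(A_{js'}-p_{js'})\Big)^2\le\frac4{p^2}\big(|\lambda|_2^2+C\sqrt{\ell/N}\big).$$
The inequality holds uniformly over the simplex. Indeed, the diagonal coefficients of this quadratic form are at most one, and each off-diagonal coefficient is bounded by (F3), conditionally on the past of its later index. Since $|\lambda|_2^2\le V_s$, part (a) follows.

*Proof of (b).* The first claim follows from (a). Membership of $s$ in $J(s_0,r)$ depends only on $A_{is}$ and on the rows $j\ne i$ up to time $s$. So (F1) applies, and there are only $O(T\log N)$ such sets.

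*Proof of (c).* Split the $2m$ times nearest to $t$ into the earliest $m$ and the latest $m$. Both sets are deterministic. Let $s$ belong to the later set, or let $s=t=T+1$.

Take $\lambda$ uniform on the earlier set. By Jensen's inequality, the signal part of (6) is at most $Cb_{2m}^2$. By (F1), $|\sum_{s'}\lambda_{s'}A_{js'}\varepsilon_{js'}|\le C\sqrt{\ell/m}$ for every $j$. Hence $V_s\le C\zeta_m^2$ and $w_s\le C\zeta_m$.

Let $s_0$ be the first time in the later set. Every $s$ in that set satisfies
$$\|g_s-g_{s_0}\|+w_s\le\min\{2,C\zeta_m\}.$$
By (F2), at least $pm/4$ of these times have $A_{is}=1$. Take $r$ to be the smallest grid value that is at least this bound. ∎

### A.4 Setting 2

The rectangle in (3) depends on the noise inside it, so we need a bound that is uniform over rectangles.

**Lemma A.2 (Uniform additive fit).** *With probability at least $1-\delta/4$, for all non-empty $I\not\ni i$ and $J\not\ni t$, every minimizer of (3) satisfies*
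$$\sum_{I\times J}(\hat x_j+\hat y_s-\theta_{js})^2\le C\sum_{I\times J}\gamma_{js}^2+C\ell(|I|+|J|).$$

*Proof.* Fix $I,J,x,y$, and let $h_{js}=x_j+y_s-\theta_{js}$, so that $h_{js}^2\le7$. Up to a term free of $(x,y)$, the objective is $\mathcal L=\sum A(h^2-2\varepsilon h)$.

By (F1), $|\sum A\varepsilon h|\le\frac14\sum Ah^2+2K^2z$ except with probability $2e^{-z}$. Combining this with (F2) gives
$$\tfrac p4\sum h^2-Cz\le\mathcal L\le\tfrac32\sum h^2+Cz\tag{7}$$
except with probability $3e^{-z}$.

Take $z=C\ell(|I|+|J|)$. Apply a union bound over all $I,J$ and all $x,y$ on a grid of mesh $1/(NT)$. Rounding to the grid changes each sum by $O(\sqrt\ell)$, so (7) holds for all feasible $(x,y)$.

Now compare the minimizer with the feasible point $x_j=\alpha_j$, $y_s=\theta_{is}$, for which $h=-\gamma$. ∎

**Coverage.** By (5) and Lemma A.1, $\rho_j\le\hat a$ on $I$ and $\tau_s\le\hat b$ on $J$. Hence $|\gamma_{js}|\le L\hat a\hat b$ on $I\times J$. We have
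$$\hat\theta-\theta_{it}=\frac1{|I|}\sum_I\varepsilon_{jt}+\frac1{|J|}\sum_J\varepsilon_{is}-\frac1{|I||J|}\sum_{I\times J}\{\gamma_{js}+(\hat x_j+\hat y_s-\theta_{js})\}.$$
Because $t$ is the last period, $I$ is independent of $(\varepsilon_{jt})_j$. The first term is therefore $O(\sqrt{\ell/|I|})$. Lemma A.1(b) bounds the second term. Lemma A.2 and the Cauchy–Schwarz inequality bound the third. Together these give $|\hat\theta-\theta_{it}|\le W$.

**Length.** Let $m=\lfloor1/(3R_2)\rfloor$. If $m<C\ell$, the trivial candidate suffices. Otherwise $2m<1/R_2\le\min(N,T)$, and the definition of $R_2$ gives $a_{2m}^2b_{2m}^2\le R_2$.

At least $pm/4$ of the $m$ nearest units are observed at $t$. So $k=\lceil pm/4\rceil$ gives $\hat a\le\min\{1,\kappa a_m\}$. The pair from Lemma A.1(c) gives
$$\hat b\le C\zeta_m\le C\big(\ell^{3/4}b_{2m}+\sqrt{\ell/m}\big).$$
For this candidate, $W\le C(\ell a_{2m}b_{2m}+\sqrt{\ell/m})\le C\ell\sqrt{R_2}$. ∎

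### A.5 Setting 3, and arbitrary $t$

By (F3), $\|(\varepsilon_{jt})_j\|\le C$, and for every $s_0$,
$$p\|\theta_{s_0}-\theta_t\|^2-C\sqrt{\ell/N}\le\Phi(\theta_{s_0})\le\|\theta_{s_0}-\theta_t\|^2+C\sqrt{\ell/N}.$$
The Cauchy–Schwarz inequality gives $|\Phi(g_{s_0})-\Phi(\theta_{s_0})|\le Cw_{s_0}$, however $g_{s_0}$ depends on column $t$. Also $\sqrt{\ell/N}\le w_{s_0}\le1$.

By Lemma A.1, every $s\in J(s_0,r)$ therefore satisfies
$$\tau_s^2\le C\big(r^2+\Phi(g_{s_0})_++w_{s_0}\big).$$
Coverage follows from (4) and Lemma A.1(b).

For the length, let $m=\lfloor1/(3R_3^2)\rfloor$, so that $2m\le T$. If $m<C\ell$, the trivial candidate suffices. Otherwise $b_{2m}\le R_3$, and the pair from Lemma A.1(c) has $W^2\le C\zeta_m\le C\ell R_3$. ∎

## Appendix B. Proof of Theorem 3.2: Lower bounds

### B.1 Reduction to testing

For each sign $\omega\in\{-1,+1\}$, we construct a prior on pairs of a matrix and a policy, with three properties:

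- $\theta_{it}=\omega\Delta$;
- $\Theta\in\mathcal M(a,b)$ with probability at least $7/8$;
- the two laws of the data are within total variation distance $1/4$.

Any estimator then errs by at least $\Delta$ with probability at least $3/8$ under one of the priors. Hence it does so with probability at least $1/4$ for some admissible pair.

Let $\bar p=\sqrt p$ and $\Lambda=C_1\log(NT)$, where $C_1$ is large depending on $(p,\sigma)$. The next lemma shows how a policy can alter the apparent distribution of a mean.

**Lemma B.1 (Selection).** *Let $\pi=N(\mu,v^2)$ and $\tilde\pi=N(\tilde\mu,\tilde v^2)$ satisfy*
$$|\tilde\mu-\mu|\le3v/\sqrt\Lambda,\qquad|\tilde v/v-1|\le1/\Lambda.\tag{8}$$
*Draw $X\sim\pi$, and set $A=1$ with probability $\bar p\,\tilde\pi(X)/\pi(X)$ truncated to $[p,1]$. Then $(A,AX)$ is within total variation distance $(NT)^{-3}$ of $(A',A'X')$, where $A'\sim\mathrm{Bernoulli}(\bar p)$ and $X'\sim\tilde\pi$ are independent.*

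*Proof.* On the interval $|x-\mu|\le4v\sqrt{\log NT}$, condition (8) gives
$$|\log(\tilde\pi/\pi)|\le C/\sqrt{C_1}\le\tfrac12\log(1/p).$$
No truncation occurs there, so the two sub-densities on $\{A=1\}$ agree. The complement of the interval has probability at most $(NT)^{-4}$ under each of $\pi$ and $\tilde\pi$. ∎

We call this *selecting toward* $\tilde\pi$. Adding independent noise to $X$ cannot increase the distance.

### B.2 Setting 1

Let $(m,n)$ attain $R_1$. Let $I_0$ consist of $i$ and $\#\{k:a_k<a_m\}$ other units. Let $J_0$ consist of $t$ and $\#\{k:b_k<b_n\}$ other times. Then $|I_0|\le m$ and $|J_0|\le n$. With $\Delta=c\sqrt{R_1}$, set
$$\theta_{js}=\tfrac18a_m\mathbf 1\{j\notin I_0\}+\tfrac18b_n\mathbf 1\{s\notin J_0\}+\omega\Delta\mathbf 1\{j\in I_0,s\in J_0\}.$$

Rows in $I_0$ equal row $i$, and the other rows have $\rho_j\in[a_m/16,a_m]$. The columns behave symmetrically. Also $\gamma_{js}=0$ unless $j\notin I_0$ and $s\notin J_0$, in which case $|\gamma_{js}|=\Delta\le ca_mb_n$. Thus $\Theta\in\mathcal M(a,b)$.

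Under MCAR, the Kullback–Leibler divergence between the two laws is at most $2mn\Delta^2/\sigma^2\le2c^2/\sigma^2$. Pinsker's inequality completes the proof. ∎

### B.3 Setting 2

**Matrices.** Let $m$ attain $R_2$, and define $I_0$ as above. Choose disjoint sets $G_+,G_-$ of times before $t$, each of size $\#\{k:b_k<b_m\}\le\min(m-1,T/4)$. Let $G=G_+\cup G_-\cup\{t\}$. Put $e_s=\pm1$ on $G_\pm$ and $e_t=\omega$.

Let $\nu=\sqrt{R_2/\Lambda}$ and $\Delta=\nu/\sqrt\Lambda$. Set $\xi_j=0$ on $I_0$, and draw the other $\xi_j$ independently from $N(0,\nu^2)$. Define
$$\theta_{js}=\tfrac18a_m\mathbf 1\{j\notin I_0\}+\begin{cases}e_s\Delta+\xi_j,&s\in G,\\ b_m/8,&s\notin G.\end{cases}$$

With probability at least $7/8$, we have $\Delta+\max_j|\xi_j|\le a_mb_m/256$. On this event:

- rows in $I_0$ equal row $i$, and the other rows have $\rho_j\in[a_m/16,a_m]$;
- columns in $G_\omega$ equal column $t$;
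- columns in $G_{-\omega}$ have $\tau_s=2\Delta\le b_m$ and $\gamma_{js}=0$;
- the remaining columns have $\tau_s\in[b_m/16,b_m]$ and $|\gamma_{js}|=|\xi_j|$.

Hence $\Theta\in\mathcal M(a,b)$.

**Policy.** Use probability $\bar p$ before time $t$, and at time $t$ for the units in $I_0$. The law of the data before $t$ does not depend on $\omega$.

Given those data, the means $\theta_{jt}$ for $j\notin I_0$ are independent with laws $N(\mu_j+\omega\Delta,v_j^2)$. Here $\mu_j$ and $v_j$ depend only on unit $j$'s history, and
$$v_j^{-2}\le\nu^{-2}+2m/\sigma^2\le2\nu^{-2}.$$
At time $t$, select $\theta_{jt}$ toward $N(\mu_j+\Delta,v_j^2)$. For each fixed $(\xi_j)$, this is an admissible policy.

**Indistinguishability.** Condition (8) holds because $2\Delta\le3v_j/\sqrt\Lambda$. By Lemma B.1, the units outside $I_0$ contribute at most $N(NT)^{-3}$ to the total variation distance. The units in $I_0$ contribute Kullback–Leibler divergence at most $2m\Delta^2/\sigma^2\le2/(\Lambda\sigma)^2$. Since $\Delta^2=R_2/\Lambda^2$, the bound follows. ∎

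### B.4 Setting 3

Here the first column has one of two types. After seeing that column, the policy makes each unit resemble a slightly different unit. The shift removes the correlation with later columns that would have revealed the type.

**Matrices.** Let $n$ attain $R_3$, and put
$$\nu=R_3\Lambda^{-7},\qquad\Delta^2=R_3\Lambda^{-10}.$$
Then $\Delta\le\Lambda^{-5}$, $\Lambda\nu\le\Delta/\Lambda$ and $n\nu^2\le\Lambda^{-14}$.

Partition the times after $t=1$ into sets $G_+,G_-,H_+,H_-,F$ with
$$|G_\pm|=\#\{k:b_k<b_n\}\le n-1,\qquad|G_\pm|+|H_\pm|=\lfloor T/4\rfloor .$$

On $[-1,1]$, let $\phi(z)$ be $5z$ clipped to $[-1,1]$. Let $h(z)=1$ for $z\le\frac15$ and $h(z)=1/(NT)$ for $z\ge\frac25$, with $\log h$ linear in between. Put $x(z)=h(|z|)\le h(z)$. Both $\log h$ and $\log x$ are $\Lambda$-Lipschitz.

For $j\ne i$, draw $z_j$ uniformly from $[-1,1]$ and draw standard normal variables $\xi_j,\xi_{js}$, all independently. Set
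$$\theta_{js}=\begin{cases}\omega\Delta\phi(z_j)+\nu x(z_j)\xi_j,&s\in G_\omega\cup\{t\},\\ -\omega\Delta\phi(z_j)+\nu x(z_j)\xi_{js},&s\in G_{-\omega},\\ \pm\Delta\phi(z_j)+\Lambda\nu+\nu x(z_j)\xi_{js},&s\in H_\pm,\\ \frac18+\frac18h(z_j)(1+\xi_{js}/\Lambda),&s\in F.\end{cases}\tag{9}$$
Row $i$ follows the same formulas with $\phi=1$ and $x=h=0$.

**Membership.** With probability at least $7/8$, all the normal variables are at most $\sqrt\Lambda$ in absolute value, and at least $N/4$ units have $z_j\ge\frac25$. Work on this event, where $|\theta_{js}|\le\frac12$, and write $h_j=h(z_j)$.

On $F$, we have $\theta_{js}-\theta_{is}\in[h_j/16,3h_j/16]$. Off $F$, we have $|\theta_{js}-\theta_{is}|\le3\Delta h_j$, because $\phi(z_j)\ne1$ implies $h_j=1$. Since $|F|\ge T/2$, it follows that $h_j/32\le\rho_j\le h_j$. The unit profile holds because $a_1\ge1/(NT)$.

The columns satisfy the following bounds.

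| Times | $\tau_s$ | Bound on $\lvert\gamma_{js}\rvert$ |
|---|---|---|
| $G_\omega$ | $0$ | $0$ |
| $H_\omega$ | between $\Lambda\nu/2$ and $2\Lambda\nu\le b_n$ | $2\sqrt\Lambda\,\nu h_j$ |
| $G_{-\omega}\cup H_{-\omega}$ | at least $\Delta/2$ | $6\Delta h_j$ |
| $F$ | at least $1/16$ | $h_j/4$ |

The third line uses that a quarter of the rows have $\phi=1$. The first two lines give the time profile. In all cases $|\gamma_{js}|\le12h_j\tau_s\le384\rho_j\tau_s$. Thus $\Theta\in\mathcal M(a,b)$.

**A coupling.** Observe every unit at time $t$. Fix $j\ne i$, and write $Y=Y_{jt}$. Under sign $e$,
$$Y\mid z_j=z\ \sim\ N\big(e\Delta\phi(z),\ \sigma^2+\nu^2x(z)^2\big).$$
Since $\phi$ is odd and $x$ is even, the marginal law of $Y$ does not depend on $e$.

Let $\Psi_e(\cdot\mid Y)$ be the conditional distribution function of $z_j$ under sign $e$. Define
$$U=\Psi_\omega(z_j\mid Y),\qquad z^e=\Psi_e^{-1}(U\mid Y).$$
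Then $U$ is uniform and independent of $Y$, and $z^\omega=z_j$. The law of $(Y,U,z^+,z^-)$ does not depend on $\omega$. The pair $(Y,z^e)$ has the law of $(Y,z_j)$ under sign $e$.

Suppose $|Y|\le\sqrt\Lambda$. The log-density of $Y$ given $z$ then differs from that of $N(0,\sigma^2)$ by at most $C\Delta\sqrt\Lambda$, uniformly in $z$. So both conditional densities of $z_j$ are within $C\Delta\sqrt\Lambda$ of $\frac12$. Therefore $|z^+-z^-|\le\Delta\Lambda$, and
$$\Big|\log\frac{x(z^+)}{x(z^-)}\Big|\vee\Big|\log\frac{h(z^+)}{h(z^-)}\Big|\le\Lambda^{-3},\qquad\Delta|\phi(z^+)-\phi(z^-)|\le10\Lambda^{-2}\nu x(z_j).\tag{10}$$
For the second bound, the left side is at most $5\Delta^2\Lambda=5\nu\Lambda^{-2}$. It vanishes unless one of $z^\pm$ lies in $[-\frac15,\frac15]$, and in that case $x(z_j)\ge\frac12$.

**Policy.** We define a target law for each later entry of unit $j$.

- For $s\in H_+\cup H_-\cup F$, the target is the Gaussian law given by (9) with $z^+$ in place of $z_j$.
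- For $s\in G_e$, the target is the posterior of a scalar $\mu$ with prior $N(e\Delta\phi(z^e),\nu^2x(z^e)^2)$. Its data are $Y$ and unit $j$'s earlier observed outcomes in $G_e$, each treated as $\mu$ plus independent $N(0,\sigma^2)$ noise.

As functions of $(Y,U)$ and the unit's observed history, these targets do not depend on $\omega$.

After time $t$, use probability $\bar p$ in row $i$ and on $G_\omega$. At every other entry, select $\theta_{js}$ toward its target, taking $\pi$ to be its law given $z_j$. For fixed latent variables, this is an admissible policy that uses only unit $j$'s history.

**Indistinguishability.** Define an *ideal process* for unit $j$ as follows. Draw $(Y,U)$. Observe each later entry independently with probability $\bar p$, and generate each observed outcome as a draw from its target plus noise. This process does not depend on $\omega$. We compare it with the actual process one time at a time, conditionally on $(Y,U)$ and the observed history.

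On $G_\omega$, the two transition laws agree exactly. Indeed, given $(Y,z_j)$, the entries outside $G_\omega$ carry no information about $\xi_j$. The target is therefore the true posterior of the common mean.

At every other time, $\xi_{js}$ is independent of the history. Lemma B.1 then applies whenever (8) holds. On $H_+\cup H_-\cup F$, condition (8) follows from (10).

It remains to check (8) on $G_e$ for $e=-\omega$. Put $V=\nu^2x(z^e)^2$. Under the ideal process, given $z^e$, the data defining the target follow the stated Gaussian model. After $k\le n$ observations:

- the posterior variance is $V/(1+kV/\sigma^2)$;
- the posterior mean differs from the prior mean by a centered Gaussian with variance at most $kV^2/\sigma^2$.

Since $kV\le\Lambda^{-14}$, the difference in means is at most $\Lambda^{-2}\sqrt V$, except with probability $(NT)^{-3}$. Together with (10), this gives (8).

Finally, $\mathbb P(|Y|>\sqrt\Lambda)\le(NT)^{-3}$. A stepwise coupling therefore puts unit $j$'s actual data within total variation distance $3T(NT)^{-3}$ of the ideal process. Units are independent. Row $i$ depends on $\omega$ only through $Y_{it}\sim N(\omega\Delta,\sigma^2)$. The two laws of the data are thus within
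$$6(NT)^{-2}+\Delta/\sigma\le\tfrac14 .$$
Since $\Delta^2=R_3\Lambda^{-10}$, the bound follows. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** In Example 1, $R_2\asymp M/N$. In Example 2, balance the two terms at $m=n\asymp N^{2/(d+2)}$ for $R_1$, at $m\asymp N^{4/(d+4)}$ for $R_2$, and at $n\asymp N^{2/(d+2)}$ for $R_3$. This gives the stated orders, and Theorem 3.2 gives the lower bounds.

For the upper bounds, apply Theorem 3.1 to the resolved profile $\bar a_m=\max(a_m,N^{-1/4})$, whose class contains $\mathcal M(a,a)$. Its rates satisfy
$$\bar R_2\le\max(R_2,N^{-1}),\qquad\bar R_3\le\max(R_3,N^{-1/4}).$$
In Example 2 with $d\ge4$, we have $\bar a=a$. For $d<4$, the additional terms in $\bar R_1$ are at most
$$\max_n\min\{N^{-1/2}\bar a_n^2,1/n\}\asymp N^{-(d+4)/(2d+4)} .$$
This dominates $R_1$. Its exponent exceeds $4/(d+4)$ because $(d+4)^2>8(d+2)$. ∎

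**Proof of Proposition 1.** Take $m,I_0,G$ and $e_s$ from App. B.3, and put $e_s=0$ off $G$. Here $m\asymp N^{4/(d+4)}=o(N)$ and $a_m\asymp N^{-1/(d+4)}$.

Fix an integer $D>5/\epsilon$. Set $r=c_Da_mN^{-1/D}$ with $c_D$ small, and put $\nu=r^2/\Lambda$ and $\Delta=\nu/\sqrt\Lambda$. Use factors $u_j=(1,x_j)$ and $v_s=(1+16e_s\Delta,y_s)$ in the ball of radius 2 in $\mathbb R^{1+D}$, chosen as follows.

- Set $x_j=0$ on $I_0$ and $y_s=0$ on $G$.
- Choose the other $x_j$ to be $r$-separated from each other and from $0$. Place half within distance $a_m$ of $0$. Divide the rest evenly among the balls of radius $a_m$ around the $D$ coordinate vectors.
- Give half of the other $y_s$ norm $a_m$. Divide the rest evenly among the coordinate vectors.

Let $\chi$ be smooth, equal to one near $0$, and zero outside the open unit ball. Draw $\xi_j\sim N(0,\nu^2)$ independently. For $u=(u_0,x)$ and $v=(v_0,y)$, define
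$$f(u,v)=\frac{\langle u,v\rangle}{16}+\chi(y/a_m)\sum_{j\notin I_0}\xi_j\,\chi\big(2(x-x_j)/r\big).$$

With probability at least $7/8$, we have $\max_j|\xi_j|\le r^2$. The bumps are disjoint, so the second term then has Hessian $O(1)$ and gradient $O(r)=o(1)$.

The second moment matrices of $(u_j)$ and $(v_s)$ have eigenvalues bounded below by a constant depending on $D$. Hence $f$ satisfies [1, Assum. 4] with exponents 2 for large $N$. It is also $\frac12$-Lipschitz in each argument, so at least a quarter of the units and of the times lie within distance $a_m$ of the target. Together with the exact copies in $I_0$ and $G_\omega$, this gives the profile.

As in App. B.3, $\xi_j$ enters only row $j$ on $G$, and $\omega$ enters only through
$$\theta_{jt}=\tfrac1{16}+\omega\Delta+\xi_j ,$$
with $\xi_j=0$ on $I_0$. Since $m\nu^2=o(1)$, the policy and the total variation bound of App. B.3 apply unchanged. The resulting lower bound has order
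$$\Delta^2\asymp N^{-4/(d+4)-4/D}/\log^3N ,$$
which exceeds $N^{-4/(d+4)-\epsilon}$ for large $N$. ∎
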